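# A short proof that $k$-means is variational EM for Gaussian mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lücke and Forster showed that Lloyd's $k$-means algorithm is truncated variational EM for an isotropic Gaussian mixture at every positive variance, and that it increases an explicit lower bound on the log-likelihood. Their proof rests on a general theory of truncated distributions. We give a self-contained proof, which completes one square and drops terms from one sum. In this proof (A) one expansion of the free energy yields both steps of the algorithm, the value of the bound and its strict increase; (B) neither Jensen's inequality nor any result on variational distributions is needed for $k$-means; and (C) one further identity covers the variant that keeps several clusters per point. We also make precise when the bound is tight.

## 1. Introduction

Clustering divides data points $y_1,\dots,y_N\in\mathbb R^D$ into $C$ groups of similar points. The standard geometric method is $k$-means, and the standard probabilistic method is to fit a Gaussian mixture model (GMM).

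*$k$-means.* By *weights* we mean an array $q=(q_{nc})$ with $q_{nc}\ge0$ and $\sum_c q_{nc}=1$ for every $n$. An *assignment* $s$ is an array of weights in $\{0,1\}$, and $c_n$ denotes the label with $s_{nc_n}=1$. For centers $\mu=(\mu_1,\dots,\mu_C)$ put

$$
\mathcal J(q,\mu)=\sum_{n,c}q_{nc}\|y_n-\mu_c\|^2 . \tag{1}
$$

The $k$-means objective is $\mathcal J(s,\mu)$. Weights determine cluster sizes, cluster means and a pooled variance:

$$
N_c=\sum_n q_{nc},\qquad m_c=\frac1{N_c}\sum_n q_{nc}\,y_n,\qquad v=\frac{\mathcal J(q,m)}{DN}. \tag{2}
$$

> **Algorithm 1: $k$-means** (Lloyd, 1982). Repeat until no center moves:
> (i) assign every point to its nearest center;
> (ii) replace every center $\mu_c$ by the mean $m_c$ of this assignment.

In all algorithms below, ties go to the lowest index, and $m_c$ is the current center if $N_c=0$. We assume $v>0$, since otherwise the fitted Gaussians have no density. This holds automatically if there are more than $C$ distinct data points.

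*GMM.* The mixture has equal proportions and parameters $\Theta=(\mu,\sigma^2)$ with $\sigma^2>0$. Its joint densities and its log-likelihood per point are

$$
p_{nc}(\Theta)=\frac{(2\pi\sigma^2)^{-D/2}}{C}\exp\Big(-\frac{\|y_n-\mu_c\|^2}{2\sigma^2}\Big),
\qquad
\mathcal L(\Theta)=\frac1N\sum_n\log\sum_c p_{nc}(\Theta). \tag{3}
$$

The posterior probabilities are $r_{nc}=p_{nc}/\sum_{c'}p_{nc'}$. Expectation maximization (EM; Dempster et al., 1977) repeatedly replaces $\Theta$ by the pair $(m,v)$ computed from $q=r$.

**Related Work and Contribution.** Textbooks recover $k$-means from EM by letting $\sigma^2\to0$ (e.g., MacKay, 2003). Lücke and Forster (2019), cited below as LF, proved that no limit is needed. Their main theorem (Props. 2 and 3 and Cor. 2 there) says that truncated variational EM with one cluster per point *is* $k$-means. It also gives the resulting lower bound on $\mathcal L$ and the gap in closed form. The proof imports five propositions of Lücke (2016), which deal with zero weights and with weights that depend on $\Theta$. It adds an exchange argument for the E-step, and it quotes the M-step, a formula for the Kullback–Leibler (KL) divergence, and the strict descent of Algorithm 1.

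The shortest other route we know starts from the general free energy bound (Hathaway, 1986; Neal and Hinton, 1998), which Jensen's inequality also gives for truncated distributions (Hirschberger et al., 2018). It then optimizes over sparse weights by the exchange argument of Hughes and Sudderth (2016) and solves the stationarity equations of the M-step. The value of the bound, its strict increase and its tightness must then be derived separately.

The proof below needs no general bound, no exchange argument and no stationarity equations. It uses only that squares are nonnegative, that densities are positive, and that $\log x\le x-1$.

These ingredients are old. For assignments, Eq. (6) below is the classification likelihood, whose equivalence with $\mathcal J$ is in Celeux and Govaert (1992). Eq. (7) is the textbook expansion of a Gaussian log-likelihood about its maximum. Comparing a mixture with its largest term is also standard (e.g., Shin et al., 2019; Serov et al., 2026). LF themselves sketch an informal argument with point masses (their Suppl. B), but judge that it needs the general theory to become rigorous. Our contribution is to show that it does not, and to obtain the whole theorem from one expansion.

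## 2. Truncated variational EM for isotropic GMMs

The *free energy* of weights $q$ and parameters $\Theta$ is

$$
\mathcal F(q,\Theta)=\frac1N\sum_{n,c}q_{nc}\log p_{nc}(\Theta)+\mathcal H(q),
\qquad
\mathcal H(q)=-\frac1N\sum_{n,c:\;q_{nc}>0}q_{nc}\log q_{nc}. \tag{4}
$$

We use (4) only as a definition. In particular, we do not assume that it bounds $\mathcal L$.

Fix $1\le C'\le C$. Sets $K_n$ of $C'$ labels each, together with parameters $\hat\Theta$, define the *truncated posterior*

$$
q_{nc}=\frac{p_{nc}(\hat\Theta)}{\sum_{c'\in K_n}p_{nc'}(\hat\Theta)}\quad\text{for }c\in K_n,
\qquad q_{nc}=0\quad\text{otherwise}. \tag{5}
$$

Let $\mathcal Q_{C'}$ be the set of all these arrays as $K=(K_n)$ and $\hat\Theta$ vary.

> **Algorithm 2: truncated variational EM** (Lücke, 2016). Repeat:
> (E) maximize $\mathcal F(q,\Theta)$ over $q\in\mathcal Q_{C'}$;
> (M) maximize $\mathcal F(q,\Theta)$ over $\Theta$, or over $\mu$ alone if $\sigma^2$ is held fixed.

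LF state this algorithm through explicit updates, all of which we derive. Write
$$h(x)=x-1-\log x\qquad(x>0).$$
This function is nonnegative and vanishes only at $x=1$.

**Proposition 1.** For all weights $q$ and all $\Theta$, with $N_c$, $m_c$ and $v$ as in (2),

$$
\mathcal F(q,\Theta)=\mathcal H(q)-\log C-\frac D2\log(2\pi\sigma^2)-\frac{\mathcal J(q,\mu)}{2N\sigma^2} \tag{6}
$$

and

$$
\mathcal F(q,\Theta)=\mathcal H(q)-\log C-\frac D2\log(2\pi e v)
-\sum_c\frac{N_c\|\mu_c-m_c\|^2}{2N\sigma^2}-\frac D2\,h\Big(\frac v{\sigma^2}\Big). \tag{7}
$$

**Proof.** Inserting (3) into (4) gives (6). Since $\sum_nq_{nc}(y_n-m_c)=0$, completing the square gives
$$\mathcal J(q,\mu)=DNv+\sum_cN_c\|\mu_c-m_c\|^2 .$$
Insert this into (6) and use $\log(2\pi\sigma^2)+v/\sigma^2=\log(2\pi ev)+h(v/\sigma^2)$. $\square$

**Corollary 1.** The M-step sets $\mu=m$ and, if the variance is updated, $\sigma^2=v$. It increases $\mathcal F$ strictly if it moves a center.

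**Proof.** Only the last two terms of (7) depend on $\Theta$, and both are at most zero. The first vanishes exactly when $\mu_c=m_c$ for all $c$ with $N_c>0$. The second vanishes exactly when $\sigma^2=v$. $\square$

## 3. $k$-means as truncated variational EM

The next two propositions together are the main theorem of LF.

**Proposition 2.** Let $C'=1$, and start Algorithm 2 from any centers and any $\sigma^2>0$. Whether or not the variance is updated, it produces the same assignments and centers as $k$-means. No iteration decreases $\mathcal F$, and every iteration that moves a center increases it strictly.

**Proof.** For $K_n=\{c_n\}$ the quotient in (5) equals $1$. So $\mathcal Q_1$ is the set of all assignments $s$, and $\mathcal H(s)=0$. By (6), the E-step minimizes $\mathcal J(s,\mu)=\sum_n\|y_n-\mu_{c_n}\|^2$ over the labels, which is step (i). By Cor. 1, the M-step updates the centers by step (ii). Neither update involves $\sigma^2$. Both steps maximize $\mathcal F$ in one argument, so neither decreases it. Strictness is part of Cor. 1. $\square$

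**Proposition 3.** Let $s$ and $\mu$ result from any iteration of $k$-means. Put $\sigma^2=\mathcal J(s,\mu)/(DN)$ and $\Theta=(\mu,\sigma^2)$.

(A) The free energy, which increases as stated in Prop. 2, satisfies

$$
\mathcal F(s,\Theta)=-\log C-\frac D2\log(2\pi e\sigma^2)
=-\log C-\frac D2\log\Big(\frac{2\pi e}{DN}\,\mathcal J(s,\mu)\Big)\le\mathcal L(\Theta). \tag{8}
$$

(B) The gap is

$$
\mathcal L(\Theta)-\mathcal F(s,\Theta)=\frac1N\sum_nD_{\rm KL}(s_n\,\|\,r_n)
=\frac D2+\frac1N\sum_n\log\sum_c\exp\Big(-\frac{\|y_n-\mu_c\|^2}{2\sigma^2}\Big). \tag{9}
$$

(C) Suppose that $R>0$ and $\|y_n-\mu_c\|\ge R\sigma$ whenever $c\ne c_n$. Then the gap is at most $\log\big(1+(C-1)e^{(DN-R^2)/2}\big)$. For given $N$, $C$ and $D$, it therefore tends to zero as $R\to\infty$.

**Proof.** The equalities in (8) are (7) with $\mathcal H=0$, $\mu=m$ and $\sigma^2=v$. By (4) we have $\mathcal F(s,\Theta)=\frac1N\sum_n\log p_{nc_n}$, so

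$$
\mathcal L(\Theta)-\mathcal F(s,\Theta)=\frac1N\sum_n\log\Big(1+\sum_{c\ne c_n}\frac{p_{nc}}{p_{nc_n}}\Big)\ge0 . \tag{10}
$$

This proves (A). The $n$-th logarithm in (10) equals $\log(1/r_{nc_n})$, which is $D_{\rm KL}(s_n\|r_n)$ by definition. Subtracting the value (8) from $\mathcal L$ in (3) gives the last expression in (9). Finally, $\|y_n-\mu_{c_n}\|^2\le\mathcal J(s,\mu)=DN\sigma^2$. Under the hypothesis of (C), every quotient in (10) is therefore at most $e^{(DN-R^2)/2}$. $\square$

This completes the proof of the theorem. Neither of the two difficulties raised by LF occurs. Zero weights do no harm, because (10) never divides by a weight. The dependence of the nearest labels on $\Theta$ does no harm, because (6), (7) and (10) hold for every pair $(s,\Theta)$, whether or not the labels are the nearest ones.

## 4. Applications of the Expansion

LF also treat $C'>1$ (their Props. 1 and 4 and Cor. 1). For the value of the bound they use the entropy limits of Lücke and Henniges (2012); see Lücke and Warnken (2022) for a general theory. Here Prop. 1 supplies that value, and the rest is the usual EM argument restricted to the sets $K_n$. Define

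$$
Z_n=\sum_{c\in K_n}p_{nc}(\Theta),\qquad \mathcal F_K(\Theta)=\frac1N\sum_n\log Z_n .
$$

This is the form of the free energy used by LF. For $C'=1$ it equals $\mathcal F(s,\Theta)$.

**Proposition 4.** Let $1\le C'\le C$.

(A) Replacing a member of $K_n$ by a label outside $K_n$ strictly increases $\mathcal F_K(\Theta)$ if and only if the new center is strictly closer to $y_n$.

(B) The E-step at $\Theta$ takes for $K_n$ the $C'$ centers nearest to $y_n$, and for $q$ the array (5) with $\hat\Theta=\Theta$.

(C) If $\Theta'=(m,v)$ is the result of the following M-step and $K'$ that of the next E-step, then

$$
\mathcal F_K(\Theta)\;\le\;\mathcal H(q)-\log C-\frac D2\log(2\pi ev)\;\le\;\mathcal F_K(\Theta')\;\le\;\mathcal F_{K'}(\Theta')\;\le\;\mathcal L(\Theta'). \tag{11}
$$

In particular, at a fixed point $\mathcal F_K(\Theta)=\mathcal H(q)-\log C-\frac D2\log(2\pi e\sigma^2)$.

**Proof.** The density $p_{nc}$ is a strictly decreasing function of $\|y_n-\mu_c\|$. This gives (A), and it shows that $Z_n$ is largest exactly when $K_n$ consists of $C'$ nearest centers.

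Now take any $K$ and $\Theta$, and let $q$ be given by (5) with $\hat\Theta=\Theta$. Let $w\in\mathcal Q_{C'}$ have the same supports $K_n$. On $K_n$ we have $p_{nc}=Z_nq_{nc}$, and both $q_{nc}$ and $w_{nc}$ sum to $1$. Hence

$$
\mathcal F(w,\Theta)=\mathcal F_K(\Theta)-\frac1N\sum_n\sum_{c\in K_n}w_{nc}\,h\Big(\frac{q_{nc}}{w_{nc}}\Big). \tag{12}
$$

So $\mathcal F(w,\Theta)\le\mathcal F_K(\Theta)$, with equality exactly for $w=q$. This proves (B).

By (12) and (7), the first two members of (11) are $\mathcal F(q,\Theta)$ and $\mathcal F(q,\Theta')$. The four inequalities follow, in order, from Cor. 1, from (12) applied at $\Theta'$, from the choice of $K'$, and from the fact that $Z_n$ is part of the sum in (3). If $\Theta'=\Theta$, the first two inequalities are equalities. $\square$

Partial E-steps need no new argument. Lazy-$k$-means (Har-Peled and Sadri, 2005) reassigns a point only if another center is closer by a factor of more than $1+\epsilon$. Such a step does not involve $\sigma^2$ and does not increase $\mathcal J$. By (6) it does not decrease $\mathcal F$, so the ascent statement of Prop. 2 and all of Prop. 3 carry over.

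Once $k$-means has converged, (10) also gives tightness uniformly in the number of points. Felix Arredondo et al. (2026) give a related exponential bound under a margin condition.

**Corollary 2.** In Prop. 3(C), suppose also that every $c_n$ labels a nearest center. Then

$$
\mathcal L(\Theta)-\mathcal F(s,\Theta)\le(C-1)e^{-R^2/4}+\frac{2D\log C}{R^2}.
$$

**Proof.** The numbers $\|y_n-\mu_{c_n}\|^2$ have mean $D\sigma^2$, so at most a fraction $2D/R^2$ of them exceed $R^2\sigma^2/2$. For these points the logarithm in (10) is at most $\log C$, since no quotient exceeds $1$. For all other points each quotient is at most $e^{-R^2/4}$, and $\log(1+x)\le x$. $\square$

## 5. An Exact Example

LF state tightness qualitatively, for $\sigma$ much smaller than the distances from points to the centers of other clusters. Prop. 3(C) proves this at every iteration for given $N$, and Cor. 2 proves it uniformly in $N$ at convergence. The following example shows that it is not uniform in $N$ before convergence.

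Let $D=1$, $C=2$ and $0<\rho<1$. Place $M$ points at $0$, one point at $1$ and $M$ points at $1+\rho$, so that $N=2M+1$. Start from the centers $0$ and $2+\rho$. The first iteration groups the point $1$ with the points at $0$ and gives

$$
\mu_1=\frac1{M+1},\qquad\mu_2=1+\rho,\qquad\mathcal J=\frac M{M+1},\qquad\sigma^2=\frac{\mathcal J}{N}<\frac1N .
$$

Every point is at distance at least $\rho$ from the center of the other cluster. So the hypothesis of Prop. 3(C) holds with $R=\rho\sqrt N$. The point $1$ is at distance $\mathcal J$ from $\mu_1$ and at distance $\rho$ from $\mu_2$. Its term in (10) alone gives

$$
\mathcal L-\mathcal F\;\ge\;\frac1N\cdot\frac{\mathcal J^2-\rho^2}{2\sigma^2}=\frac{\mathcal J^2-\rho^2}{2\mathcal J}\;\longrightarrow\;\frac{1-\rho^2}2\qquad(M\to\infty).
$$

The gap stays away from zero although $R\to\infty$. Since $\rho$ may be arbitrarily close to $1$, the term $DN$ in Prop. 3(C) cannot in general be replaced by a smaller constant multiple of $DN$.

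## 6. Conclusion

With one cluster per point, the free energy keeps one term of each sum in the log-likelihood. At any fixed variance, it is a decreasing affine function of the $k$-means objective. The first fact gives the lower bound and its gap. The second, after completing the square, gives the algorithm, the value of the bound and its strict increase. The theorem of Lücke and Forster is therefore independent of the general theory of truncated distributions.

## References

Celeux, G., Govaert, G., 1992. A classification EM algorithm for clustering and two stochastic versions. *Computational Statistics & Data Analysis* 14, 315–332.

Dempster, A.P., Laird, N.M., Rubin, D.B., 1977. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B* 39, 1–38.

Felix Arredondo, F.J., Ucan Puc, M.A., Astengo Nouguez, C., 2026. K-means as the zero-temperature limit of normalized RBF assignments: rates, trajectories, and exact recovery with Entmax. arXiv:2603.04625.

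Har-Peled, S., Sadri, B., 2005. How fast is the $k$-means method? *Algorithmica* 41, 185–202.

Hathaway, R.J., 1986. Another interpretation of the EM algorithm for mixture distributions. *Statistics & Probability Letters* 4, 53–56.

Hirschberger, F., Forster, D., Lücke, J., 2018. Large scale clustering with variational EM for Gaussian mixture models. arXiv:1810.00803.

Hughes, M.C., Sudderth, E.B., 2016. Fast learning of clusters and topics via sparse posteriors. arXiv:1609.07521.

Lloyd, S., 1982. Least squares quantization in PCM. *IEEE Transactions on Information Theory* 28, 129–137.

Lücke, J., 2016. Truncated variational expectation maximization. arXiv:1610.03113.

Lücke, J., Forster, D., 2019. $k$-means as a variational EM approximation of Gaussian mixture models. *Pattern Recognition Letters* 125, 349–356. arXiv:1704.04812.

Lücke, J., Henniges, M., 2012. Closed-form entropy limits: a tool to monitor likelihood optimization of probabilistic generative models. *AISTATS*.

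Lücke, J., Warnken, J., 2022. On the equality of the ELBO to a sum of entropies at stationary points of learning. arXiv:2209.03077.

MacKay, D.J.C., 2003. *Information Theory, Inference, and Learning Algorithms*. Cambridge University Press.

Neal, R.M., Hinton, G.E., 1998. A view of the EM algorithm that justifies incremental, sparse, and other variants. In: *Learning in Graphical Models*. Kluwer, 355–368.

Serov, V., Balanov, A., Bendory, T., 2026. The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448.

Shin, J., Rinaldo, A., Wasserman, L., 2019. Predictive clustering. arXiv:1903.08125.
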